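# A classification of the analytic convex groups of cyclically monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic multi-marginal transport problem has an explicit solution when its marginals are images of one measure under members of a group of cyclically monotone bijections of $\mathbb R^d$. If the group is convex, then a Wasserstein barycenter is an image of the same kind. The familiar groups of this type act coordinatewise or radially. We ask what else can occur. With no smoothness assumption, we prove that a convex group of cyclically monotone bijections acts coordinatewise on each of its orbits. For convex groups of real-analytic mappings of $\mathbb R^d$ we obtain a complete classification: the maximal ones are exactly the products of functional calculi attached to isoparametric submanifolds with Coxeter group of type $A$, $B$ or $D$. The factors include the eigenvalue and singular value calculi of matrices, three exceptional cases of dimensions 27, 27 and 54, and families built from Clifford algebras. Each of them has explicit $c$-splitting potentials. Examples show that convexity cannot be dropped and that analyticity cannot be replaced by $C^\infty$ smoothness.

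**2020 Mathematics Subject Classification:** Primary 49Q22, 47H05; Secondary 26B25, 53C40.

**Keywords:** $c$-splitting set, compatible measures, cyclically monotone, isoparametric submanifold, multi-marginal, optimal transport, spectral function, Wasserstein barycenter.

## 1 Introduction

Few multi-marginal transport problems can be solved in closed form. This is so even for the classical cost
$$c(x_1,\dots,x_N)=\sum_{1\le i<j\le N}\langle x_i,x_j\rangle,\qquad x_i\in H=\mathbb R^d,$$
which was studied in [14, 12] and which governs Wasserstein barycenters [1]. Optimality of a plan concentrated on $\Gamma\subseteq H^N$ is certified by a *$c$-splitting tuple*, that is, by functions $u_i$ such that $c\le\sum_i u_i(x_i)$, with equality on $\Gamma$. Bartz, Bauschke and Wang [4] constructed such a tuple whenever all two-marginal projections of $\Gamma$ are cyclically monotone, and they asked which $c$-cyclically monotone sets have this property. Their two families of positive examples have the form
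$$\Gamma=\{(T_1x,\dots,T_Nx)\mid x\in H\},\tag{1}$$
where the $T_i$ are commuting positive definite matrices or increasing homeomorphisms of the line. In both cases the $T_i$ are taken from a convex group of cyclically monotone bijections. The projections of $\Gamma$ are the graphs of the mappings $T_jT_i^{-1}$, so they are automatically cyclically monotone.

The same mechanism appears in statistics as *admissible deformations* [6] and *compatible measures* [18], and it underlies the exactness of linearized optimal transport [16]. Convex groups were singled out by Aldroubi, Li and Rohde [2] in connection with signal classification. The standard examples in this literature are assembled from translations, dilations, coordinatewise mappings and radial mappings (see also [10]). We are not aware of an earlier classification in any dimension $d\ge2$.

In this paper we study convex groups of cyclically monotone bijections of $H$, which we call *convex transport groups*. They are precisely the groups of homeomorphisms all of whose orbits in Wasserstein space are closed under barycenters (Proposition 2.3). We first prove, with no smoothness assumption, that such a group acts on the orbit of each point by increasing functions of orthogonal coordinates (Theorem 2.5). In particular, every transitive convex transport group is coordinatewise.

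Our main result, Theorem 4.3, classifies the convex transport groups whose members are real-analytic on all of $H$. For each of them, $H$ splits into orthogonal factors in which every vector has a spectral decomposition, and the group acts by applying increasing functions to the spectral values. The factors are listed in Proposition 3.6. In the plane, only the coordinatewise and the radial group are maximal. From dimension three on there are others, and on every factor the one-dimensional formulas of [4] remain valid (Corollary 3.4). This determines all sets (1) that come from analytic convex groups. We do not describe arbitrary sets with cyclically monotone projections.

We rely on Terng's structure theory of isoparametric submanifolds [19, 20]. For the explicit list we also use the theorems of Cartan [7] and Thorbergsson [21]. Convexity of spectral functions is well known for matrices, symmetric spaces [15] and Jordan algebras [3]. Our main contribution is the converse: an analytic convex transport group must have a spectral structure, although no symmetry is assumed.

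Section 2 treats general convex transport groups. Section 3 constructs the spectral groups and their splitting potentials. Section 4 contains the classification, together with examples showing that its hypotheses are needed.

We write $q=\frac12\|\cdot\|^2$. A mapping $T\colon H\to H$ is *cyclically monotone* if $\sum_k\langle Tx_k,x_{k+1}-x_k\rangle\le0$ for all $x_1,\dots,x_n,x_{n+1}=x_1$. A mapping is *coordinatewise* in given orthonormal coordinates if it has the form $(y_i)_i\mapsto(g_i(y_i))_i$. Smooth means $C^\infty$, and analytic means real-analytic.

Submanifolds are connected, and a point counts as a submanifold. A normal vector field $\xi$ along a submanifold $M$ is *parallel* if its derivative $D\xi(p)$ maps the tangent space $\operatorname{Tan}_pM$ into itself for every $p\in M$. In this case $-D\xi(p)$ is the shape operator of $\xi(p)$, which is symmetric. Parallel fields have constant inner products, so each is determined by its value at one point. If the normal spaces are spanned by parallel fields, then the shape operators at each point commute, by the Ricci equation.

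## 2 Convex transport groups and their orbits

**Definition 2.1.** A *convex transport group* on $H$ is a set $\mathcal G$ of cyclically monotone bijections of $H$ which is a group under composition and is convex under pointwise operations. We call $\mathcal G$ smooth, or analytic, if all of its members are.

**Remark 2.2.** Let $T\in\mathcal G$. Since $\frac12(\operatorname{Id}+T)$ is onto, $T$ is maximally monotone by Minty's theorem. By Rockafellar's theorem it is the subdifferential of a convex function $\varphi_T$. As $T$ is single-valued and everywhere defined, $\varphi_T$ is continuously differentiable. Thus $T=\nabla\varphi_T$, and $\mathcal G$ consists of homeomorphisms.

Let $\mathcal P_2$ be the set of probability measures on $H$ with finite second moment, and let $\mathcal W$ be the quadratic Wasserstein distance. A *barycenter* of $\mu_1,\dots,\mu_N\in\mathcal P_2$, with positive weights $w_i$ of sum one, is a minimizer of $\nu\mapsto\sum_iw_i\mathcal W^2(\mu_i,\nu)$. A subset of $\mathcal P_2$ is *closed under barycenters* if it contains at least one barycenter of every finite weighted family of its members. The implication (i)$\Rightarrow$(ii) below is essentially in [6].

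**Proposition 2.3.** *For a group $\mathcal G$ of homeomorphisms of $H$, the following assertions are equivalent:*

(i) *$\mathcal G$ is a convex transport group.*

(ii) *For every $\mu\in\mathcal P_2$, the set $\{T_\#\mu\mid T\in\mathcal G\}\cap\mathcal P_2$ is closed under barycenters.*

*Proof.* We use the fact that a plan between two measures in $\mathcal P_2$ is optimal if and only if it is concentrated on a cyclically monotone set [22, Theorem 5.10]. We also use the identity
$$\sum_iw_i\|x_i-z\|^2=\sum_{i<j}w_iw_j\|x_i-x_j\|^2+\Big\|z-\sum_iw_ix_i\Big\|^2.$$
Integrating it against a gluing of optimal plans between $\nu$ and the $\mu_i$ gives
$$\sum_iw_i\mathcal W^2(\mu_i,\nu)\ge\sum_{i<j}w_iw_j\mathcal W^2(\mu_i,\mu_j).\tag{2}$$

(i)$\Rightarrow$(ii): Let $\mu_i=(T_i)_\#\mu$. Each plan $(T_i,T_j)_\#\mu$ is optimal. Hence $\nu=(\sum_iw_iT_i)_\#\mu$ gives equality in (2).

(ii)$\Rightarrow$(i): Fix $T\in\mathcal G$, $a\in\,]0,1[$ and a dense sequence $(x_k)$ of distinct points. Set $\mu=\sum_km_k\delta_{x_k}$. We choose the masses to decrease so fast that $\mu,T_\#\mu\in\mathcal P_2$ and $m_k>\sum_{l>k}m_l$ for all $k$. Distinct sets of indices then have distinct total masses.

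Some measure $R_\#\mu$, with $R\in\mathcal G$, is a barycenter of $\mu$ and $T_\#\mu$ with weights $1-a$ and $a$. For two measures the bound (2) is attained. Its equality case shows that $R_\#\mu$ is the image of an optimal plan $\pi$ under $(x,y)\mapsto(1-a)x+ay$. This mapping is injective on monotone sets. Thus $\pi$ consists of exactly one atom of each mass $m_k$.

Comparing with the marginals of $\pi$, we find that the atom of mass $m_k$ is $(x_k,Tx_k)$. Therefore these pairs form a cyclically monotone set, and $Rx_k=(1-a)x_k+aTx_k$. By continuity, $T$ is cyclically monotone and $(1-a)\operatorname{Id}+aT=R\in\mathcal G$. Replacing $T$ by $TS^{-1}$ and composing with $S$ proves convexity. ∎

**Remark 2.4.** Let $R,S,T$ belong to a group of diffeomorphisms with symmetric Jacobians. Since $D(SR^{-1})(Rx)=DS(x)DR(x)^{-1}$ is symmetric, the matrices $DS(x)$ and $DR(x)$ commute. This observation is well known. Applying it also to $TR$, and writing $DT(Rx)=D(TR)(x)DR(x)^{-1}$, we obtain
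$$DS(x)\,DT(Rx)=DT(Rx)\,DS(x).\tag{3}$$
Bi-Lipschitz mappings are differentiable almost everywhere and preserve null sets. In a group of bi-Lipschitz gradient mappings of an open set, (3) therefore holds for almost every $x$.

**Theorem 2.5.** *Let $\mathcal G$ be a convex transport group and let $O\subseteq H$ be one of its orbits. Then $O$ is convex and open in its affine hull. There are orthonormal coordinates on this affine hull in which every $T\in\mathcal G$ acts on $O$ as*
$$(y_1,\dots,y_r)\mapsto(g_1(y_1),\dots,g_r(y_r)),$$
*with continuous, strictly increasing functions $g_i$ depending on $T$.*

*Proof.* The orbit is convex because $\mathcal G$ is. By invariance of domain, each $T\in\mathcal G$ maps relative interior points of $O$ to relative interior points. Hence $O$ is relatively open. We identify its affine hull with $\mathbb R^r$ and assume $r\ge1$. Note that $T|_O=\operatorname{Id}+\nabla\big((\varphi_T-q)|_O\big)$ is a gradient mapping of $O$.

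*Step 1: the bi-Lipschitz members act transitively on $O$.* Let $\mathcal L$ be the subgroup of bi-Lipschitz members of $\mathcal G$. Their Jacobians are positive semidefinite with bounded inverse, so these mappings are strongly monotone. It follows that $\mathcal L$ is convex.

Fix $T\in\mathcal G$ and set $S_a=(1-a)\operatorname{Id}+aT$. With $v=x-x'$ and $w=Tx-Tx'$ we have
$$\|S_ax-S_ax'\|^2=(1-a)^2\|v\|^2+2a(1-a)\langle v,w\rangle+a^2\|w\|^2,$$
and all three terms are nonnegative. Consequently, $S_aS_b^{-1}\in\mathcal L$ for $a,b\in\,]0,1[$. The same formula gives $(1-b)\|S_b^{-1}x-x\|\le b\|Tx-x\|$. Hence $S_{1-b}S_b^{-1}x\to Tx$ as $b\downarrow0$. For $x\in O$, the set $\mathcal Lx$ is thus convex and dense in $O$. It therefore equals $O$.

*Step 2: Jacobians at different points commute.* We restrict all mappings to $O$. Let $S,T\in\mathcal L$ and $x_0,y_0\in O$. Choose $R_0,\dots,R_r\in\mathcal L$ so that the points $R_kx_0$ are the vertices of a simplex with $y_0$ in its interior.

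For $\lambda$ in the standard simplex, set $R_\lambda=\sum_k\lambda_kR_k\in\mathcal L$. By (3) and Fubini's theorem, $DS(x)$ commutes with $DT(R_\lambda x)$ for almost every $(x,\lambda)$. For $x$ near $x_0$, the affine mapping $\lambda\mapsto R_\lambda x$ is injective, and its image contains a fixed neighbourhood of $y_0$. Since $x_0$ and $y_0$ were arbitrary, $DS(x)$ and $DT(y)$ commute for almost every $(x,y)\in O\times O$.

*Step 3: conclusion.* By Step 2, the symmetric matrices $\int_O\rho\,DT$, with $T\in\mathcal L$ and $\rho\in C_c(O)$, commute. Choose an orthonormal basis that diagonalizes all of them. Then $DT$ is diagonal almost everywhere. Since $O$ is convex and $T$ is Lipschitz, every $T\in\mathcal L$ is coordinatewise on $O$.

For an arbitrary $T\in\mathcal G$, set $U=S_{1/2}^{-1}$. Then $U=2S_{1/4}S_{1/2}^{-1}-\operatorname{Id}$ and $TU=2\operatorname{Id}-U$ are coordinatewise on $O$. Their coordinate functions are continuous and strictly increasing, because both mappings are monotone homeomorphisms. The same is then true of $T=(TU)U^{-1}$. ∎

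**Corollary 2.6.** *A convex transport group that acts transitively on $H$ is coordinatewise in some orthonormal basis.*

For smooth groups we can also describe how neighbouring orbits fit together.

**Theorem 2.7.** *Let $\mathcal G$ be a smooth convex transport group. For every $x_0$ in an open dense subset of $H$ there are a smooth submanifold $M\ni x_0$ and a parallel orthonormal frame $\xi_1,\dots,\xi_r$ of its normal bundle with the following properties. Write $\xi_t=\sum_it_i\xi_i$ for $t\in\mathbb R^r$. The orbit of $x_0$ is $\{x_0+\xi_t(x_0)\mid t\in\Omega\}$ for an open convex set $\Omega\ni0$. For each $T\in\mathcal G$ there is a coordinatewise mapping $\gamma_T\colon\Omega\to\Omega$ such that*
$$T\big(p+\xi_t(p)\big)=p+\xi_{\gamma_T(t)}(p)\qquad\forall p\in M,\ t\in\Omega.\tag{4}$$

*Proof.* Let $E_x=\operatorname{span}\{Tx-x\mid T\in\mathcal G\}$ be the direction space of the orbit of $x$. Its dimension is lower semicontinuous and bounded, hence locally constant on an open dense set. Take $x_0$ in that set. Choose $T_1,\dots,T_r$ so that the vectors $T_kx-x=\nabla(\varphi_{T_k}-q)(x)$ form a basis of $E_x$ for $x$ near $x_0$. Let $M$ be a small piece of the common level set of the functions $\varphi_{T_k}-q$ through $x_0$. Its normal space at $p$ is $E_p$.

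Let $T\in\mathcal G$. Since $T$ preserves the orbit of $p$, the matrix $DT(p)$ preserves $E_p$. Being symmetric, it also preserves $E_p^\perp=\operatorname{Tan}_pM$. Thus $p\mapsto Tp-p$ is a parallel normal field. These fields span the normal spaces. Hence the basis of $E_{x_0}$ given by Theorem 2.5 extends to a parallel orthonormal frame $\xi_1,\dots,\xi_r$.

Define $\gamma_T$ by (4) at $p=x_0$. For $t\in\Omega$, choose $S\in\mathcal G$ with $Sx_0=x_0+\xi_t(x_0)$. The parallel fields $S-\operatorname{Id}$ and $\xi_t$ agree at $x_0$, hence on $M$. Likewise, $TS-\operatorname{Id}=\xi_{\gamma_T(t)}$ on $M$. These two identities give (4). ∎

## 3 Spectral spaces and their explicit $c$-splitting potentials

A submanifold is *isoparametric* if, locally, its normal spaces are spanned by parallel fields and the eigenvalues of $D\xi(p)$ do not depend on $p$ for any parallel field $\xi$. We need the following results of Terng [19, 20]; see also [17, Chapter 6] and [5].

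**Fact 3.1.**

(i) *Every isoparametric submanifold of $H$ is an open subset of a complete one. After a translation, the latter is a product $V_0\times M$, where $H=V_0\oplus V$ is an orthogonal sum and $M$ is a compact isoparametric submanifold of $V$ on which the norm is constant.*

*Let $M\subseteq V$ be such a compact submanifold, let $p_0\in M$, and let $\Sigma\subseteq V$ be its normal space at $p_0$.*

(ii) *$M$ is analytic, and each $y\in\Sigma$ extends to a parallel normal field $p\mapsto J_py$ on $M$. The linear isometries $J_p\colon\Sigma\to V$ depend analytically on $p$, and $J_pp_0=p$.*

(iii) *The leaves $M_y=\{J_py\mid p\in M\}$ cover $V$. There is a finite group $W$ generated by reflections of $\Sigma$, the Coxeter group of $M$, such that $M_y=M_z$ if $z\in Wy$ and $M_y\cap M_z=\varnothing$ otherwise. If $y$ lies on no mirror of $W$, then $(p',y')\mapsto J_{p'}y'$ is a local diffeomorphism at every $(p,y)$, and $M_y$ is a submanifold with normal space $J_p\Sigma$ at $J_py$.*

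(iv) *Every $W$-invariant polynomial on $\Sigma$ extends to a polynomial on $V$ that is constant on the leaves.*

(v) *Suppose that $\Sigma=\Sigma_1\oplus\Sigma_2$ orthogonally and that $W=W_1\times W_2$, with $W_l$ acting only on $\Sigma_l$. Then $V=V_1\oplus V_2$ and $M=M_1\times M_2$, where $M_l\subseteq V_l$ is isoparametric with normal space $\Sigma_l$ and Coxeter group $W_l$.*

Three reflection groups of $\mathbb R^k$ will occur. The group $A_{k-1}$, $k\ge1$, consists of all permutations of the coordinates. The group $B_k$, $k\ge1$, consists of all signed permutations. The group $D_k$, $k\ge2$, consists of the signed permutations with an even number of sign changes.

**Definition 3.2.** A *spectral space* is a Euclidean space $V$, together with a compact isoparametric submanifold $M$ as in Fact 3.1 and an orthonormal basis of $\Sigma\cong\mathbb R^k$ in which $W$ is $A_{k-1}$, $B_k$ or $D_k$. If $x=J_py$, we call $y_1,\dots,y_k$ the *spectral values* of $x$. They are determined up to the action of $W$.

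A continuous function $g\colon\mathbb R\to\mathbb R$ is *admissible* if $V$ has type $A$ or if $g$ is odd. For such $g$ we set
$$\Phi_g(J_py)=\sum_{l=1}^k\int_0^{y_l}g(s)\,ds.$$
This is well defined by Fact 3.1(iii).

**Theorem 3.3.** *Let $V$ be a spectral space. For every admissible $g$, the function $\Phi_g$ is continuously differentiable, and $T_g=\nabla\Phi_g$ satisfies*
$$T_g(J_py)=J_p\big(g(y_1),\dots,g(y_k)\big).\tag{5}$$
*As $g$ ranges over the admissible increasing homeomorphisms of $\mathbb R$, the mappings $T_g$ form a convex transport group $\mathcal S(V)$. Those for which $g$ is an analytic diffeomorphism form an analytic convex transport group $\mathcal S^\omega(V)$.*

*Proof.* If $g$ is a polynomial, then so is $\Phi_g$, by Fact 3.1(iv). For $y$ off the mirrors, $\nabla\Phi_g(J_py)$ is normal to the leaf and thus lies in $J_p\Sigma$. Differentiation in $y$ gives (5), which extends to all $y$ by continuity.

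For general $g$, take admissible polynomials $g_n$ converging to $g$ locally uniformly. Since $\|J_py\|=\|y\|$, both $\Phi_{g_n}$ and $\nabla\Phi_{g_n}$ converge locally uniformly. This proves the first assertion.

By (5), the correspondence $g\mapsto T_g$ is linear and $T_gT_h=T_{g\circ h}$. Hence $\mathcal S(V)$ and $\mathcal S^\omega(V)$ are convex groups. If $g$ is an increasing homeomorphism, then $\Phi_g$ has superlinear growth. For each $x$, the function $\Phi_g-\langle T_gx,\cdot\rangle$ therefore attains its minimum. Since $T_g$ is injective, the minimizer is $x$. Thus $\Phi_g$ lies above all of its tangent planes, so it is convex and $T_g$ is cyclically monotone.

Finally, let $g$ be analytic, and let $G$ be its primitive with $G(0)=0$. For $x=J_py$, set $\chi(x,z)=\prod_l(z-y_l)$ in type $A$, and $\chi(x,z)=\prod_l(z^2-y_l^2)$ otherwise. By Fact 3.1(iv), $\chi$ is a polynomial. The integral
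$$\frac1{2\pi\mathrm i}\oint G(z)\,\frac{\partial_z\chi(x,z)}{\chi(x,z)}\,dz,$$
taken over a thin contour around the zeros of $\chi(x,\cdot)$, equals $\Phi_g(x)$ or $2\Phi_g(x)$, respectively. Locally in $x$ the contour can be kept fixed. Hence $\Phi_g$ is analytic. ∎

The next result carries [4, Example 4.3] over from the line to every spectral space.

**Corollary 3.4.** *Let $V$ be a spectral space and let $\alpha_1,\dots,\alpha_N$ be admissible increasing homeomorphisms with $\alpha_i(0)=0$. For $x\in V$ with spectral values $y_1,\dots,y_k$, set*
$$u_i(x)=\sum_{l=1}^k\int_0^{y_l}\sum_{j\ne i}\alpha_j\big(\alpha_i^{-1}(s)\big)\,ds.$$
*Then $c(x_1,\dots,x_N)\le\sum_iu_i(x_i)$ on $V^N$. Equality holds exactly on $\{(T_{\alpha_1}x,\dots,T_{\alpha_N}x)\mid x\in V\}$.*

*Proof.* Let $g=\alpha_j\circ\alpha_i^{-1}$. By (5) and the equality case of Young's inequality, $\Phi_g(x)+\Phi_{g^{-1}}(T_gx)=\langle x,T_gx\rangle$. Since $T_g=\nabla\Phi_g$ is onto, $\Phi_{g^{-1}}$ is the Fenchel conjugate of $\Phi_g$. Thus
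$$\langle x_i,x_j\rangle\le\Phi_g(x_i)+\Phi_{g^{-1}}(x_j),$$
with equality if and only if $x_j=T_gx_i$. As in [4, Theorem 2.7], we sum over $i<j$. ∎

To list the spectral spaces, we recall the following results.

**Fact 3.5.** *The principal orbits of the isotropy representation of a symmetric space of noncompact type are isoparametric, and their Coxeter group is the restricted Weyl group [17]. Conversely, let $M$ be compact as in Fact 3.1, with $W$ nontrivial and irreducible on $\Sigma$.*

(i) *If $\dim\Sigma=1$, then $M$ is a sphere.*

(ii) *If $\dim\Sigma=2$, then $M$ is a hypersurface of a sphere with as many distinct constant principal curvatures as $W$ has mirrors. If there are three, then $M$ is such a principal orbit (Cartan [7]).*

(iii) *If $\dim\Sigma\ge3$, then $M$ is such a principal orbit (Thorbergsson [21]).*

**Proposition 3.6.** *Up to linear isometries that conjugate the groups $\mathcal S(V)$ and $\mathcal S^\omega(V)$, the spectral spaces are the following.*

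(a) *The line, with $T_g=g$ (type $A_0$), and $\mathbb R^n$, $n\ge2$, with the radial mappings (type $B_1$).*

(b) *$\mathbb R\times\mathbb R^n$ with spectral values $(s\pm\|x\|)/\sqrt2$ (type $A_1$), and $\mathbb R^m\times\mathbb R^n$ with spectral values $(\|x'\|\pm\|x\|)/\sqrt2$ (type $D_2$), where $m,n\ge2$.*

(c) *The Hermitian $k\times k$ matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$, $k\ge3$, with $g$ applied to the eigenvalues (type $A_{k-1}$).*

(d) *The following matrix spaces, with $g$ applied to the singular values (type $B_k$ or $D_k$, $k\ge3$): all $k\times n$ matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$, $n\ge k$; the complex symmetric $k\times k$ matrices; the quaternionic skew-Hermitian $k\times k$ matrices; and the real or complex skew-symmetric matrices of order $2k$ or $2k+1$.*

(e) *The Hermitian $3\times3$ octonionic matrices (type $A_2$, dimension 27), their complexification (type $B_3$, dimension 54), and the traceless Hermitian $4\times4$ quaternionic matrices (type $D_3$, dimension 27).*

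(f) *The spaces of type $B_2$. Here $M$ is a hypersurface of a sphere with four distinct constant principal curvatures. For each $M$ there are two choices of coordinate axes in $\Sigma$, which differ by a rotation through $\pi/4$.*

*Proof.* In type $A$ we first split off the line fixed by $W$, using Fact 3.1(v). Types $A_0$, $B_1$, $A_1$ and $D_2$ then give a point, a sphere or a product of two spheres. This yields (a) and (b). Type $B_2$ yields (f).

In all other cases, Fact 3.5 reduces the problem to the table of restricted root systems [13, Chapter X].

- Type $A$ comes from $SL(k,\mathbb F)$, with $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, and from $E_{6(-26)}$.
- Types $B$ and $D$ come from $SO(k,n)$, $SU(k,n)$, $Sp(k,n)$, $Sp(k,\mathbb R)$, $Sp(k,\mathbb C)$, $SO(n,\mathbb C)$, $SO^*(2n)$ and $E_{7(-25)}$.
- The coincidence of the root systems $D_3$ and $A_3$ adds $SL(4,\mathbb H)$. The real and complex cases are locally isomorphic to $SO(3,3)$ and $SO(6,\mathbb C)$.

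The isotropy representations are those in (c)–(e).

It remains to consider the choice of basis. Two bases of the same type differ by an isometry of $\Sigma$ that normalizes $W$. For $B_k$, $k\ne2$, and $D_k$, $k\ne4$, such an isometry is a signed permutation, which does not change $T_g$. In type $A$ it is, modulo $W$, a choice of signs on the scalar and traceless parts. In type $D_4$ it is, modulo $W$, induced by an automorphism of $\mathfrak{so}(4,4)$ or $\mathfrak{so}(8)$ (triality). In both cases it extends to an isometry of $V$ that permutes the leaves. For $B_2$ we obtain the two choices in (f). ∎

**Example 3.7.** Let $m\ge1$ and $n\ge m+2$. Let $P_0,\dots,P_m$ be symmetric $2n\times2n$ matrices with $P_iP_j+P_jP_i=2\delta_{ij}\operatorname{Id}$, and set
$$\omega(x)=\Big(\sum_i\langle P_ix,x\rangle^2\Big)^{1/2}.$$
Ferus, Karcher and Münzner [11] showed that the common level sets of $\|\cdot\|$ and $\omega$ in the region $0<\omega<\|\cdot\|^2$ are isoparametric with four principal curvatures.

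In this region $P=\sum_i\langle P_ix,x\rangle P_i/\omega(x)$ is a symmetric involution. The orthogonal vectors $x_\pm=\frac12(x\pm Px)$ span the normal space at $x$, and they give one of the two choices of axes. For this choice,
$$T_gx=g(\|x_+\|)\frac{x_+}{\|x_+\|}+g(\|x_-\|)\frac{x_-}{\|x_-\|},\qquad\|x_\pm\|^2=\frac{\|x\|^2\pm\omega(x)}2.$$
In infinitely many of these examples the leaves are not the orbits of any group of isometries [11]. By the classification in [8, 9] and the works cited there, the only other submanifolds in (f) come from the real and complex skew-symmetric $5\times5$ matrices.

## 4 Convex transport groups in the analytic case

We now show that the groups $\mathcal S^\omega(V)$ account for all analytic convex transport groups. The first lemma is the main step. It has a precedent in Wang's theorem that transnormal functions on Euclidean space have isoparametric level sets [23].

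**Lemma 4.1.** *Let $\mathcal G$ be an analytic convex transport group. Then, in Theorem 2.7, each $\gamma_T$ extends to a coordinatewise analytic mapping of $\mathbb R^r$, identity (4) holds for all $t\in\mathbb R^r$, and $M$ is isoparametric.*

*Proof.* The formula $\gamma_T(t)_i=\langle T(x_0+\xi_t(x_0))-x_0,\xi_i(x_0)\rangle$ defines the extension. Its Jacobian is diagonal on $\Omega$, hence everywhere. For fixed $p$, both sides of (4) are analytic in $t$, so they agree on $\mathbb R^r$.

Choose $T_1,\dots,T_r\in\mathcal G$ such that the analytic function
$$\Delta(t)=\det\big(\gamma_{T_1}(t)-t,\dots,\gamma_{T_r}(t)-t\big)$$
does not vanish at $0$. Let $p\in M$, and let $v$ be a common eigenvector of the shape operators at $p$. Then $D\xi_t(p)v=\langle\eta,t\rangle v$ for some $\eta\in\mathbb R^r$ and all $t$. Differentiating (4) along $M$ in the direction $v$ gives
$$\big(1+\langle\eta,t\rangle\big)\,DT\big(p+\xi_t(p)\big)v=\big(1+\langle\eta,\gamma_T(t)\rangle\big)v.$$
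If $\langle\eta,t\rangle=-1$, it follows that $\gamma_T(t)-t$ is orthogonal to $\eta$ for every $T$. Hence $\Delta(t)=0$.

In particular, if $\eta_i\ne0$, then $-1/\eta_i$ is a zero of $s\mapsto\Delta(se_i)$. This analytic function is nonzero at $0$, so it has at most countably many zeros. Thus $\eta$ belongs to a countable set that depends on neither $p$ nor $v$. For fixed $t$, the ordered eigenvalues of $D\xi_t(p)$ are therefore continuous functions on the connected set $M$ with countable range. They are constant. ∎

**Lemma 4.2.** *Let $W$ be a finite reflection group of a Euclidean space $\Sigma$. Let $\mathcal T$ be a group of diffeomorphisms of $\Sigma$ that commute with $W$ and are coordinatewise in a common orthonormal basis. Suppose that $\mathcal T$ has an open orbit. Then the basis can be chosen so that, in addition, it splits into blocks and $W$ is the direct product of groups of type $A$, $B$ or $D$ acting on these blocks.*

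*Proof.* Consider the joint eigenspaces of the diagonal matrices $D\tau(y)$, where $\tau\in\mathcal T$ and $y\in\Sigma$. They are spanned by basis vectors. Since $D\tau(wy)=wD\tau(y)w^{-1}$, the group $W$ permutes them.

Let $E$ be one of these spaces, and suppose that $\dim E\ge2$. For distinct basis vectors $e_i,e_j\in E$, the coordinate functions of each $\tau$ satisfy $g_i'(y_i)=g_j'(y_j)$ for all $y$. Hence $\tau$ acts on the $E$-component by $y\mapsto a_\tau y+b_\tau$, with a scalar $a_\tau$. For $w\in W$, every $D\tau(y)$ also equals $a_\tau$ on $wE$, and so $wE=E$. Since $\tau$ commutes with $W$, the vector $b_\tau$ is fixed by $W$.

Let $E'$ be the orthogonal complement in $E$ of the $W$-fixed vectors of $E$. On the $E'$-component, each $\tau$ acts by a scalar. As there is an open orbit, $\dim E'\le1$. We replace the basis of $E$ by an orthonormal basis adapted to $E'$. After doing so for every such $E$, the group $\mathcal T$ is still coordinatewise, and $W$ consists of signed permutations.

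Each reflection in $W$ now has the form $y_i\mapsto-y_i$ or $(y_i,y_j)\mapsto\pm(y_j,y_i)$. Join $i$ and $j$ by an edge in the second case. The connected components of this graph are the blocks, and $W$ is the direct product of its actions on them. By changing signs of basis vectors along a spanning tree of each block, we arrange that $W$ contains all permutations of that block.

If the block has no further reflections, its type is $A$. If it has a reflection $y_i\mapsto-y_i$, its type is $B$. In the remaining case its type is $D$. ∎

**Theorem 4.3.** *Let $\mathcal G$ be a group of analytic diffeomorphisms of $H=\mathbb R^d$. The following assertions are equivalent:*

(i) *$\mathcal G$ is a convex transport group.*

(ii) *For every $\mu\in\mathcal P_2$, the set $\{T_\#\mu\mid T\in\mathcal G\}\cap\mathcal P_2$ is closed under barycenters.*

(iii) *After a translation of the origin, $H$ is an orthogonal sum of spectral spaces $V_1,\dots,V_m$, and $\mathcal G$ is a convex subgroup of*
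$$\mathcal S^\omega(V_1)\times\dots\times\mathcal S^\omega(V_m).\tag{6}$$

*Furthermore, the maximal analytic convex transport groups are exactly the groups (6), up to the choice of origin.*

*Proof.* Proposition 2.3 gives (i)$\Leftrightarrow$(ii), and Theorem 3.3 gives (iii)$\Rightarrow$(i). For the remaining assertions we record two observations, in the setting of Fact 3.1.

First, suppose that a smooth mapping $S=\nabla\varphi$ satisfies $S(J_p\Sigma)\subseteq J_p\Sigma$ for all $p$. The derivative of $p\mapsto J_py$ is tangent to $M$, and hence orthogonal to $S(J_py)$. Thus $\varphi(J_py)=\varphi(y)$, and $\varphi|_\Sigma$ is $W$-invariant. Differentiating in $y$, we find that
$$SJ_p=J_p\,S|_\Sigma\quad\text{and}\quad S|_\Sigma\text{ commutes with }W.\tag{7}$$

Second, if a coordinatewise mapping of $\mathbb R^k$ commutes with $A_{k-1}$, $B_k$ or $D_k$, then all of its coordinate functions coincide. In types $B$ and $D$, this common function is odd.

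(i)$\Rightarrow$(iii): We may assume that $\mathcal G$ is nontrivial. By Lemma 4.1 and Fact 3.1(i), the submanifold of Theorem 2.7 is open in a product $V_0\times M$, where $M\subseteq V$ is now compact. We choose the origin so that $x_0\in M$, and we take $p_0=x_0$.

Then $\Sigma$ is the affine hull of the orbit of $x_0$. By Lemma 4.1, each $T\in\mathcal G$ restricts to an analytic diffeomorphism $\tau$ of $\Sigma$, and these restrictions are coordinatewise in a common basis. Identity (4) becomes
$$T(z+J_py)=z+J_p\tau(y).\tag{8}$$
It holds for all $y\in\Sigma$ and all $(z,p)$ in an open subset of $V_0\times M$. Both sides are analytic, so it holds on all of $V_0\times M\times\Sigma$.

By (7), the mappings $\tau$ commute with $W$. The orbit of $x_0$ is open in $\Sigma$, so Lemma 4.2 applies. By Fact 3.1(v), its blocks split $V$ into spectral spaces. By the second observation, $\tau$ acts on each block through a single admissible analytic diffeomorphism $g$ of $\mathbb R$. This function is increasing because $T$ is monotone.

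Comparing (8) with (5), we see that $T$ is the product of the identity on $V_0$ and the corresponding mappings $T_g$. Splitting $V_0$ into orthogonal lines gives (iii).

*Maximality.* It remains to show that an analytic convex transport group $\mathcal G'$ containing (6) equals (6). Let $M$, $\Sigma\cong\mathbb R^r$ and $J_p$ now refer to the product of the spectral spaces. Call $y\in\Sigma$ *generic* if the numbers $|y_i|$ are nonzero and distinct.

For $x=J_py$ with $y$ generic, let $\Pi_i(x)$ be the orthogonal projection onto the line through $J_pe_i$. By Fact 3.1(iii), this defines $\Pi_i$ continuously near $x$. For small $\varepsilon>0$, the function
$$g(s)=s+\varepsilon\,e^{-s^2}s\,(s^2-y_i^2)\prod_{j\ne i}(s^2-y_j^2)^2$$
is an odd increasing analytic diffeomorphism. Let $T$ act by $T_g$ on the factor that contains $e_i$, and by the identity on the others. Then $T$ fixes $M_y$ pointwise, and $DT(x)=\operatorname{Id}+\kappa\Pi_i(x)$ with $\kappa\ne0$.

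By (3), it follows that $\Pi_i(x)$ commutes with $DS(x)$ for every $S\in\mathcal G'$. It also commutes with $\Pi_i(x')$ for all $x'\in\mathcal G'x$ near $x$. Commuting orthogonal projections of rank one are equal or have orthogonal ranges. Hence $\Pi_i(x')=\Pi_i(x)$ for all $i$ when $x'$ is close enough to $x$.

Since $x'$ lies in the sum of the ranges of the $\Pi_i(x')$, we obtain $x'\in J_p\Sigma$. The orbit $\mathcal G'x$ is convex, so it lies entirely in $J_p\Sigma$. Generic points are dense in $\Sigma$. Therefore each $S\in\mathcal G'$ preserves every $J_p\Sigma$, and (7) applies.

Finally, the Jacobian of $S|_\Sigma$ commutes with all coordinate projections at generic points. Thus $S|_\Sigma$ is coordinatewise. The second observation and (5) show that $S$ belongs to (6). ∎

**Corollary 4.4.** *Up to rigid motions, the maximal analytic convex transport groups on $\mathbb R^2$ are the coordinatewise and the radial group. On $\mathbb R^3$ they are the coordinatewise group, the radial group, the product of the group of the line with the planar radial group, and the eigenvalue calculus of real symmetric $2\times2$ matrices.*

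*Proof.* By Proposition 3.6, the spectral spaces of dimension at most three are the line, the radial spaces $\mathbb R^2$ and $\mathbb R^3$, and the space $\mathbb R\times\mathbb R^2$ of type $A_1$. The last one is the space of symmetric $2\times2$ matrices, split into scalar and traceless parts. ∎

We now give two examples which show that the hypotheses of the classification are needed.

**Example 4.5 (smoothness does not suffice).** Let $K\subseteq\mathbb R^2$ be a solid noncircular ellipse, with metric projection $P_K$ and distance function $d_K$. Let $g$ be a smooth diffeomorphism of $[0,\infty[$ that equals the identity near $0$. Let $S_g$ be the identity on $K$, and set
$$S_gx=P_Kx+g\big(d_K(x)\big)\frac{x-P_Kx}{d_K(x)}\qquad\text{for }x\notin K.$$
This smooth mapping is the gradient of the sum of the convex functions $q-\frac12d_K^2$ and $\int_0^{d_K(\cdot)}g$. Moreover, $g\mapsto S_g$ is affine and $S_gS_h=S_{g\circ h}$. The mappings $S_g$ therefore form a smooth convex transport group.

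If the fixed point set of $g$ is $[0,1]$, then that of $S_g$ is $\{d_K\le1\}$. This set is not a product in any orthonormal coordinates, and it is not rotationally symmetric about any point. Hence the group is neither coordinatewise nor radial.

**Example 4.6 (convexity cannot be dropped).** Let $R(s)$ be the rotation of $\mathbb R^2$ through the angle $\theta(s)=\varepsilon\arctan s$, with $\varepsilon>0$. Consider the system
$$u_s=u_t+\theta'w,\qquad w_s=-w_t-\theta'u,\qquad u(t,0)=2t+\sin t,\quad w(t,0)=t.$$
Writing $u$ and $w$ as combinations of $1,t,\sin t,\cos t$ reduces it to linear ordinary differential equations in $s$. It thus has an analytic solution on $\mathbb R^2$.

The functions $a=u_t$ and $b=w_t$ solve the same system, with initial values in $[1,3]$. Integration along characteristics and Gronwall's inequality give $\frac12\le a,b\le4$ everywhere if $\varepsilon$ is small. The mapping $X(t,s)=R(s)(u,w)^{\mathsf T}$ has Jacobian
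$$DX=R(s)\begin{pmatrix}a&0\\0&b\end{pmatrix}\begin{pmatrix}1&1\\1&-1\end{pmatrix},$$
whose inverse is bounded. By Hadamard's theorem, $X$ is a diffeomorphism of $\mathbb R^2$.

The mappings $S_\sigma\colon X(t,s)\mapsto X(t+\sigma,s)$ form a one-parameter group of analytic diffeomorphisms, and
$$DS_\sigma=R(s)\operatorname{diag}\Big(\frac{a(t+\sigma,s)}{a(t,s)},\frac{b(t+\sigma,s)}{b(t,s)}\Big)R(s)^{-1}.$$
This matrix is symmetric and positive definite, so every $S_\sigma$ is cyclically monotone. The mapping $S_\pi$ has no fixed point, so it is not radial. At $X(0,0)$ its Jacobian has the distinct eigenvalues $\frac13$ and $1$, and nearby its eigenvectors turn with $s$. Hence it is not coordinatewise either.

We leave two questions open. Can analyticity be replaced by smoothness for convex transport groups that contain all positive multiples of the identity? Does every convex group of monotone bijections of $H$ consist of cyclically monotone mappings, as it does on the line?
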